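# A Square-Root Law for the Privacy Cost of Forgery-Proof Behavioral Audits of Machine Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

A behavioral audit of Machine Unlearning (MU) queries a deployed model to decide whether a deletion request was honored. Known audits of this kind detect particular dishonest strategies and can be defeated by others. Tang, Joshi and Kundu ask whether one audit can be sound, resistant to forgery, and private for the retained data. For behavioral audits, we show that the answer is a threshold.

Suppose that $n$ records are retained, $m$ are deleted, and the auditor knows the population while the owner knows it essentially only through these records. We give an audit that certifies, against **every** owner and without the retained data, that the deployed model differs from the retrained one by at most about an $\varepsilon$ fraction of the deleted influence. It applies to high-dimensional learners with an accurate influence-function expansion. Its membership leakage on the retained set is $O(\gamma)$, where $\gamma=\sqrt n/(\varepsilon^2m)$.

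We then prove that this is optimal. For Gaussian mean estimation, the least leakage of any forgery-proof audit, with any number of adaptive queries and any Gaussian noise levels, is $\Theta(\min\{1,\gamma\})$, and we find the exact leading constant in relative entropy. At fixed $\varepsilon$, the leakage can therefore vanish if and only if $m\gg\sqrt n$. The order $\gamma$ is also optimal for smooth strongly convex learning when a fixed fraction of the data is deleted.

## 1 Introduction

*Machine Unlearning* [2, 3] removes the influence of selected records from a trained model, and is the main technical response to legal rights of erasure. The removal takes place inside the model owner's infrastructure, so a regulator usually sees only the predictions of the resulting model.

Neither party can be taken on trust. The owner may forge compliance [5, 6, 7], and the auditor may use its queries to learn about records that were not deleted. Tang, Joshi and Kundu in [1] formalize this mutual distrust. For one honest model, one dishonest model and a fixed query sequence $Q$, they bound membership leakage from below in terms of audit accuracy and an alignment coefficient $\gamma_Q$. This leaves two questions. The coefficient can be zero, so the bound does not say whether auditing has an unavoidable cost. And the dishonest model is specified in advance, so it does not say whether any audit works against an arbitrary owner. They pose a sound, private and forgery-resistant audit as an open problem.

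In this paper, we establish the following claim, under the assumptions of Sec. 3.1:

> Query access is enough to certify that a model is close to the retrained model, whatever the owner does. The certificate has an unavoidable privacy cost, governed by $\gamma=\sqrt n/(\varepsilon^2m)$. No choice of queries, Gaussian noise levels or stopping rule lowers its order.

There are three results.

1. **A forgery-proof audit (Theorem 3.2).** The auditor adds the influence of the deleted records back to the answers and measures the error against the population. An honest model then becomes an efficient estimator based on all of the owner's data. Any other change raises the error, and the owner has no information left with which to compensate.
2. **The square-root law (Theorem 3.5).** An owner can secretly rotate the deleted influence instead of removing it. In the Gaussian model, every audit that catches this owner leaks $\Omega(\min\{1,\gamma\})$. When $\gamma\to\infty$, the best audit leaks as much as one that reveals membership outright whenever it runs.
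3. **Convex models (Theorem 3.7).** Both bounds extend to smooth strongly convex empirical risk minimization at a fixed tolerance, with no Gaussian assumption and no need for the model to be well specified.

## 2 Related Works

### 2.1 Machine Unlearning

Exact unlearning reproduces retraining [3], and approximate unlearning comes close to it, for example by a Newton step [4]. We use retraining as the reference. The dataset $D$ consists of a retained set $D_r$ of size $n$ and an unlearned set $D_u$ of size $m\le n$, and $N:=n+m$. We write $f^{\mathrm h}$ for the real-valued predictor trained on $D_r$.

**Definition 1 (Discrepancy).** Let $\nu$ be the distribution of user inputs. For predictors $f,f'$, let
$$\operatorname{dist}(f,f')^2:=\mathbb E_{x\sim\nu}\min\{n(f(x)-f'(x))^2,\,1\}.$$

The function $\operatorname{dist}$ satisfies the triangle inequality. The truncation reflects that finitely many queries cannot control a predictor on a very rare set of inputs.

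### 2.2 Auditing Machine Unlearning

Earlier work falls into three groups.

(i) **Behavioral audits.** Sommer et al. in [10] use backdoors, and Sarmasarkar et al. in [9] use membership inference to refute claimed guarantees. Yang and Yeung in [8] relearn the forget set and compare the result with the original model. This is the closest precursor of our audit. They use it to rank non-adversarial candidates, with a trusted original model and fine-tuning access. We need neither, and we prove soundness against owners who know the test.

(ii) **Proofs of unlearning.** Eisenhofer et al. in [11] verify the computation against committed data. We assume no commitment and no training log.

(iii) **Limits.** Thudi et al. in [5] and Zhang et al. in [6] forge evidence of unlearning. Our guarantee holds with high probability over the draw of the data, so it does not conflict with the existence of other datasets that explain a model. Park et al. in [7] intercept queries on deleted records, and show that an owner who recognizes audit traffic cannot be caught. The queries of Theorem 3.2 are distributed as ordinary traffic. Cohen et al. in [12] show that repeated deletions can expose retained records, whereas we study the leakage needed to verify one request.

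We also build on ideas from other areas. Quadratic scores elicit conditional means [13, 14], and Lemma 3.1 uses the integration by parts behind the van Trees inequality [15]. Tracing attacks show that $T$ released means leak about $\sqrt{T/n}$ [16, 17]. Hiding a signal in a small variance increase is standard in covert communication [18]. Correlating a vector with a noisy copy of itself, as in Appendix B, appears in locally private estimation of quadratic functionals [19].

The next two definitions adapt the compliance and curiosity games of [1].

**Definition 2 (Forgery-Proof Audit).** An audit is $(\rho,\alpha,\alpha')$-*forgery-proof* if it satisfies:

- **Completeness:** it rejects $f^{\mathrm h}$ with probability at most $\alpha'$.
- **Soundness:** for every owner strategy, with deployed predictor $f$,
$$\Pr[\text{accept and }\operatorname{dist}(f,f^{\mathrm h})^2\ge\rho]\le\alpha.$$

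**Definition 3 (Leakage).** Let $V$ be the auditor's entire view when it audits $f^{\mathrm h}$. Let $P^{\mathrm{mem}}$ be the law of $(V,z^*)$ when $z^*$ is a uniformly chosen retained record, and $P^{\mathrm{non}}$ its law when $z^*$ is a fresh record from the population. Define
$$\beta:=\mathsf{TV}(P^{\mathrm{mem}},P^{\mathrm{non}}),\qquad \iota:=\mathsf{KL}(P^{\mathrm{mem}}\,\|\,P^{\mathrm{non}}).$$

Pinsker's inequality gives $\beta\le\sqrt{\iota/2}$. The attacker here is not told the other retained records, so our lower bounds describe attacks that the auditor itself can run.

## 3 Forgery-Proof Behavioral Auditing

### 3.1 Threat Model

**Goals.** The owner $\mathbf{Chal}$ wants a predictor far from $f^{\mathrm h}$ to be accepted. The auditor $\mathbf{Aud}$ follows the protocol and then tries to infer membership in $D_r$.

**Access.** $\mathbf{Chal}$ sees $D_r$, $D_u$ and the protocol, but not the auditor's coins. It deploys one predictor $f$, computed in any randomized way with unbounded resources.

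$\mathbf{Aud}$ knows $D_u$, $n$, the learning algorithm and the population, like the ideal auditor of [1] with unlimited surrogate data. It makes at most $T$ queries, for an arbitrary finite $T$. In round $t$ it adaptively picks an input $x_t$ and a noise level $\sigma_t\ge0$, and receives $f(x_t)+\sigma_t\xi_t/\sqrt n$ with fresh $\xi_t\sim\mathcal N(0,1)$.

**Assumptions.** Fix a public base distribution $P_0$ and a public map $\psi$ from records to $\mathbb R^p$, which will be the whitened influence function. Under $P_0$ it has mean zero, identity covariance and finite exponential moments. Let
$$dP_\omega=e^{\langle\omega,\psi\rangle-\Lambda(\omega)}\,dP_0,\qquad \mu_\omega=\nabla\Lambda(\omega),\qquad\Sigma_\omega=\nabla^2\Lambda(\omega),$$
where $\Lambda$ is the normalizer. Thus $\mu_\omega$ and $\Sigma_\omega$ are the mean and covariance of $\psi$ under $P_\omega$.

**Assumption 4 (Uncertain Population).** The records are i.i.d. from $P_\omega$. The parameter $\omega$ is hidden from $\mathbf{Chal}$ and has a compactly supported $C^1$ density $\pi$, whose score $B=\nabla\log\pi(\omega)$ satisfies $\mathbb E BB^\top\preceq kI$. For some $\kappa\geq1$, every $\omega$ in the support and every unit vector $v$ satisfy $\mathbb E_\omega\langle v,\psi-\mu_\omega\rangle^4\le\kappa$.

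In particular $\Sigma_\omega\preceq\sqrt\kappa I$. The number $k$ measures, in records, what the owner knows about the population apart from $D$. Our audits do not use $\pi$. Some restriction of this kind is necessary: an owner with $j$ undisclosed records can swap them for $j$ retained ones without changing the law of the auditor's view.

**Assumption 5 (Influence Expansion).** There are a public function $f_0$ and public unit vectors $\varphi(x)\in\mathbb R^p$ such that
$$f^{\mathrm h}(x)=f^{\mathrm{lin}}(x)+\frac{r(x)}{\sqrt n},\qquad f^{\mathrm{lin}}(x):=f_0(x)+\Big\langle\varphi(x),\frac1n\sum_{z\in D_r}\psi(z)\Big\rangle .$$
The *uncertainty* is $U^2:=\mathbb E\,r(x)^2$, averaged over $\omega$, the data and $x\sim\nu$. The *effective dimension* is $d:=1/\mathbb E\langle\varphi(x),\varphi(x')\rangle^2$, for independent $x,x'\sim\nu$.

The condition $\|\varphi(x)\|=1$ only fixes the unit of each output. Models that are linear in an empirical mean, such as attribute frequencies and mean embeddings, have $U=0$. Sec. 3.4 treats convex models.

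**Scale.** Let $\bar\psi_r$ and $\bar\psi_u$ be the means of $\psi$ on $D_r$ and $D_u$. Keeping $D_u$ shifts $\bar\psi_r$ by $\frac mN(\bar\psi_u-\bar\psi_r)$, which has covariance $\frac m{nN}\Sigma_\omega$. To first order, an owner who keeps a fraction $\varepsilon$ of this shift has squared discrepancy about $\varepsilon^2m/n$. This is the $\eta$-honest owner of [1] with $\eta=1-\varepsilon$. We therefore write
$$\rho=\frac{\varepsilon^2m}n,\qquad\gamma:=\frac1{\rho\sqrt n}=\frac{\sqrt n}{\varepsilon^2m}.$$
Two models trained on independent datasets have discrepancy of order one. The audit must thus locate $f^{\mathrm h}$ much more precisely than any surrogate model does.

### 3.2 Certifying Compliance without the Retained Set

Define
$$G:=\frac1{\sqrt n}\sum_{z\in D_r}(\psi(z)-\mu_\omega),\qquad h:=\frac1{\sqrt n}\sum_{z\in D_u}(\psi(z)-\mu_\omega),\qquad R:=G+h .$$
The auditor knows $h$. It subtracts $f_0(x_t)+\langle\varphi(x_t),\mu_\omega\rangle$ from the $t$-th answer and multiplies by $\sqrt n$, obtaining $y_t$. For the honest owner,
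$$y_t=\langle\varphi(x_t),G\rangle+r(x_t)+\sigma_t\xi_t.\tag{1}$$

The owner can partly predict $G$ by comparing $D_r$ with $D_u$. The key fact is that it cannot predict $R$.

**Lemma 3.1 (Unpredictability).** *Let $v\in\mathbb R^p$ be a bounded function of $D$ and of randomness independent of $(\omega,D)$. Then*
$$\mathbb E\langle v,R\rangle^2\le4\,\mathbb E[v^\top\Sigma_\omega v]+\frac1n\mathbb E\langle v,B\rangle^2 .$$

*Proof.* Condition on $D$ and the independent randomness, so that $v$ is fixed. The posterior density $q(\omega)\propto\pi(\omega)\exp(\langle\omega,\sum_D\psi\rangle-N\Lambda(\omega))$ is $C^1$ with compact support. Put $S=\sqrt nR$, viewed as a function of $\omega$. Then $\nabla q=(S+B)q$ and $\nabla S=-N\Sigma_\omega$. The derivative of $\langle v,S\rangle q$ in direction $v$ integrates to zero, so
$$\mathbb E_q\langle v,S\rangle^2=N\,\mathbb E_q[v^\top\Sigma_\omega v]-\mathbb E_q[\langle v,S\rangle\langle v,B\rangle].$$
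Apply $-ab\le(a^2+b^2)/2$, use $N\le2n$, divide by $n$ and average. ∎

**Definition 6 (Relearning Audit).** Draw $x_1,\dots,x_T$ independently from $\nu$ and query them with $\sigma_t=1$. Let $J$ be the matrix with rows $\varphi(x_t)^\top$. Accept if and only if
$$\|y+Jh\|^2\le V_0+\frac{\rho T}{32},\qquad V_0:=T+\frac Nn\operatorname{tr}(J\Sigma_\omega J^\top).$$

**Theorem 3.2 (Private Forgery-Proof Audit).** *There is a constant $C$, depending only on $\kappa$, with the following property. Let $\delta,\rho\in(0,1)$ and $T=\lceil(\delta\rho)^{-2}\rceil$, and suppose that*
$$T\le d,\qquad T\le n,\qquad k\le\delta\rho n,\qquad U^2\le\delta\rho .$$
*Then the relearning audit is $(\rho,C\delta,C\delta)$-forgery-proof, and*
$$\iota\le C\gamma^2/\delta^2,\qquad\beta\le C\gamma/\delta .$$
*If $\psi(z)$ is Gaussian, the condition $T\le n$ can be dropped.*

*Proof.* The value of $C$ may change from line to line. Note that $1\le\sqrt T\le\delta\rho T$. For an arbitrary owner, write
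$$y+Jh=W+c,\qquad W:=JR+\xi,\qquad c_t:=\sqrt n\,(f-f^{\mathrm{lin}})(x_t).$$
The vector $c$ is a function of $D$, the owner's coins and the queries alone.

*Step 1: $\|W\|^2$ concentrates.* Given $(\omega,J)$, the vector $W$ is a sum of $N+1$ independent centered vectors $W_i$, and $\mathbb E\|W\|^2=V_0$. Expanding the square gives
$$\operatorname{Var}\|W\|^2\le\sum_i\operatorname{Var}\|W_i\|^2+2\|\operatorname{Cov}W\|_F^2\le2T+\frac{2\kappa T^2}n+2\big(\sqrt T+2\sqrt\kappa\,\|JJ^\top\|_F\big)^2 .$$
Here each record contributes $\mathbb E\|W_i\|^4\le\kappa T^2/n^2$, by Cauchy–Schwarz. Moreover $\mathbb E\|JJ^\top\|_F^2=T+T(T-1)/d\le2T$. Since $T\le n$,
$$\mathbb E\big|\|W\|^2-V_0\big|\le C\sqrt T\le C\delta\rho T .$$
For Gaussian $\psi$ the conditional variance equals $2\|\operatorname{Cov}W\|_F^2$, so $T\le n$ is not needed.

*Step 2: the owner cannot cancel $W$.* Let $X=\langle c,W\rangle/\|c\|$ and $v=J^\top c/\|c\|$, both zero if $c=0$. We have $v^\top\Sigma_\omega v\le\sqrt\kappa\|JJ^\top\|_F$ and $\mathbb E\langle v,B\rangle^2\le\mathbb E\|JB\|^2\le Tk$. The noise $\xi$ is independent of everything else, so Lemma 3.1 gives
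$$\mathbb EX^2\le1+4\sqrt{2\kappa T}+Tk/n\le C\delta\rho T .$$
Put $Z=|\|W\|^2-V_0|+2X^2$. Since $2\|c\||X|\le\frac12\|c\|^2+2X^2$,
$$\tfrac12\|c\|^2-Z\ \le\ \|y+Jh\|^2-V_0\ \le\ \tfrac32\|c\|^2+Z,\qquad\mathbb EZ\le C\delta\rho T.\tag{2}$$

*Step 3: completeness and soundness.* The honest owner has $\mathbb E\|c\|^2=TU^2\le\delta\rho T$. By Eq. 2 and Markov's inequality, it is rejected with probability at most $C\delta$.

Now consider any owner. Except with probability $4\delta$, we have $\operatorname{dist}(f^{\mathrm h},f^{\mathrm{lin}})^2\le\rho/4$. In that case $\operatorname{dist}(f,f^{\mathrm h})^2\ge\rho$ implies $\operatorname{dist}(f,f^{\mathrm{lin}})^2\ge\rho/4$. Given such $D$ and $f$, the variables $\min\{c_t^2,1\}$ are i.i.d. in $[0,1]$ with mean at least $\rho/4$. By Chebyshev's inequality, $\|c\|^2\ge\rho T/8$ except with probability $16/(\rho T)\le16\delta$. Acceptance then forces $Z\ge\rho T/32$ by Eq. 2, which has probability at most $C\delta$.

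*Step 4: privacy.* Condition all mutual informations on $\omega$, $D_u$ and the queries. The retained records are conditionally independent. Convexity of relative entropy, and comparison of Eq. 1 with pure noise, give
$$\iota\le\frac1n\sum_{z\in D_r}I(z;y)\le\frac1nI(D_r;y)\le\frac1{2n}\sum_t\mathbb E\big(\langle\varphi(x_t),G\rangle+r(x_t)\big)^2\le\frac{T(\sqrt\kappa+U^2)}n .$$
Finally, $T/n\le2\gamma^2/\delta^2$. ∎

If $r=0$ and $|\langle\varphi(x),\psi(z)\rangle|\le b$ everywhere, replacing a retained record moves the mean of $y$ by at most $2b\sqrt{T/n}$. The leakage is then $O(b\gamma/\delta)$ even for a worst-case target and an attacker who knows all other records.

### 3.3 Bridging Forgery and Curiosity

The lower bounds use a single dishonest strategy.

**Definition 7 (Rotating Owner).** Let $w$ be the unit vector along $\bar\psi_u-\bar\psi_r$, or any unit vector if this difference is zero. The *$s$-rotating owner* draws a secret uniformly random orthogonal matrix $O$ and $\xi_0\sim\mathcal N(0,I_p)$, and deploys
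$$f(x)=f^{\mathrm h}(x)+\langle\varphi(x),u\rangle/\sqrt n,\qquad u:=\sqrt s\,\|\xi_0\|\,Ow .$$

To anyone without $O$, the vector $u$ is $\mathcal N(0,sI)$ and independent of $(\omega,D)$.

**Lemma 3.3 (The Rotating Owner Must Be Rejected).** *If $\rho<s-\frac34s^2$, a $(\rho,\alpha,\alpha')$-forgery-proof audit accepts the $s$-rotating owner with probability at most*
$$\alpha+\frac{3s^2}{d\,(s-\frac34s^2-\rho)^2}.$$
*For $\rho\le1/6$ and $s=2\rho$, this is at most $\alpha+48/d$.*

*Proof.* See Appendix A. ∎

The next lemma shows that catching this owner requires learning a great deal about $G$. We write $\mathsf{kl}(a,b)$ for the relative entropy between Bernoulli laws.

**Lemma 3.4 (Detection Forces Knowledge).** *Suppose an audit adaptively observes $y_t=\langle\varphi(x_t),G\rangle+\sigma_t\xi_t$, where $G$ is independent of its initial information. Let $p_0$ and $p_1$ be its acceptance probabilities when $G\sim\mathcal N(0,I)$ and when $G\sim\mathcal N(0,(1+s)I)$. Under the first law, let $\mathcal F_t$ be its view after $t$ queries and $a_t=\mathbb E[G\mid\mathcal F_t]$. Then, under that law and for every $b>0$,*
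$$\mathbb E\|a_T\|^2\ge\frac2{s^2}\,\mathsf{kl}(p_0,p_1),\tag{3}$$
$$\Pr\big[\max_t\|a_t\|\ge b\big]\ge p_0-p_1-s(b+1).\tag{4}$$

*Proof.* By Gaussian conditioning, $G$ given $\mathcal F_t$ is $\mathcal N(a_t,I-M_t)$, where $a_0=0$, $M_0=0$ and
$$a_t=a_{t-1}+v_tZ_t,\qquad M_t=M_{t-1}+v_tv_t^\top,\qquad v_t=\frac{(I-M_{t-1})\varphi(x_t)}{\sqrt{\varphi(x_t)^\top(I-M_{t-1})\varphi(x_t)+\sigma_t^2}} .$$
Here $v_t$ is $\mathcal F_{t-1}$-measurable and $Z_t$ is standard normal given $\mathcal F_{t-1}$. We set $v_t=0$ if the denominator vanishes or the audit has stopped. Since $0\preceq M_t\preceq I$, every stopping time $S\le T$ satisfies
$$\|v_t\|^2\le\min\{1,\sigma_t^{-2}\},\qquad\mathbb E\|a_S\|^2=\mathbb E\operatorname{tr}M_S=\mathbb E\sum_{t\le S}\|v_t\|^2.\tag{5}$$

The likelihood ratio of the second law to the first on $\mathcal F_S$ is the conditional expectation of $(1+s)^{-p/2}\exp\big(\frac{s\|G\|^2}{2(1+s)}\big)$. Evaluating this Gaussian integral in an eigenbasis of $M_S$ gives
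$$\log L_S=\frac s2\,a_S^\top(I+sM_S)^{-1}a_S-\frac12\log\det(I+sM_S).\tag{6}$$
This is at least $\frac s{2(1+s)}\|a_S\|^2-\frac s2\operatorname{tr}M_S$. By Eq. 5, the terms of first order in $s$ cancel in expectation. The relative entropy between the two stopped views is therefore
$$-\mathbb E\log L_S\le\frac{s^2}2\,\mathbb E\|a_S\|^2.\tag{7}$$
Taking $S=T$ and applying data processing proves Eq. 3.

For Eq. 4, let $S$ be the first time that $\|a_t\|\ge b$, or $T$ if there is none. Put $A=\mathbb E\|a_S\|^2$. We have $\|a_S\|\le b+\|v_S\||Z_S|$ and
$$\mathbb E\,\|v_S\|^4Z_S^4\le3\,\mathbb E\sum_{t\le S}\|v_t\|^4\le3A .$$
Hence $\sqrt A\le b+(3A)^{1/4}\le b+(\sqrt A+\sqrt3)/2$, so $\sqrt A\le2(b+1)$. By Eq. 7 and Pinsker's inequality, the two stopped views are within total variation $s(b+1)$. The event that the audit accepts while $\max_t\|a_t\|<b$ belongs to $\mathcal F_S$. Its probability under the first law is thus at most $p_1+s(b+1)$, which proves Eq. 4. ∎

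In the **Gaussian model**, $P_\omega=\mathcal N(\omega,I_d)$, the learner returns the mean $\theta$ of its data, and $f_\theta(x)=\langle\theta,x\rangle$ for unit vectors $x$, with $\nu$ uniform. Thus $\psi(z)=z$, $\varphi(x)=x$, $\kappa=3$ and $U=0$, and the effective dimension is $d$. Let $\Phi$ be the standard normal distribution function.

**Theorem 3.5 (Square-Root Law).** *Consider the Gaussian model, and fix $\alpha,\alpha'>0$ with $e:=\alpha+\alpha'<1$.*

*(i) If $\rho\le1/6$, every $(\rho,\alpha,\alpha')$-forgery-proof audit satisfies, for every $t>0$,*
$$\beta\ \ge\ \Big(1-e-2\rho-\frac{48}d-t\Big)\Big(2\Phi\Big(\frac{\gamma t}4\Big)-1\Big).$$

*Now let $n\to\infty$ with $\rho\to0$, $\rho^2d\to\infty$ and $k=o(\rho n)$. Let $\beta^*$ and $\iota^*$ be the infima of $\beta$ and $\iota$ over all such audits.*

*(ii) We have $\beta^*=\Theta(\min\{1,\gamma\})$. If $\gamma\to\infty$, then $\beta^*\to1-e$.*

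*(iii) If the owner deploys $f_\theta$ for an arbitrary parameter $\theta$, as in [1], then (i) and (ii) still hold, and*
$$\iota^*=(1+o(1))\,\gamma^2\,\mathsf{kl}(1-\alpha',\alpha)=(1+o(1))\,\frac n{\varepsilon^4m^2}\,\mathsf{kl}(1-\alpha',\alpha).$$

*Proof.* Here $G\sim\mathcal N(0,I)$ is independent of $\omega$, $D_u$ and the auditor's coins. The rotating owner deploys a parameter vector and replaces $G$ by $G+u\sim\mathcal N(0,(1+s)I)$. So Lemma 3.4 applies.

Let $\zeta=z^*-\omega$. For a fresh record, $\zeta$ is standard normal and independent of the view. For a retained record, $\zeta=G/\sqrt n+\sqrt{1-1/n}\,\zeta'$, where $\zeta'$ is standard normal and independent of $G$ and the view. Therefore, for a retained record,
$$\zeta\mid\mathcal F_S\ \sim\ \mathcal N\big(a_S/\sqrt n,\ I-M_S/n\big).\tag{8}$$

*Part (i).* Take $s=2\rho$, $b=t/s$, and the stopping time $S$ used for Eq. 4. The attacker declares membership when $\langle a_S,\zeta\rangle>\|a_S\|^2/(2\sqrt n)$. The covariance in Eq. 8 is at most $I$, so the attacker's conditional advantage is at least $2\Phi(\|a_S\|/(2\sqrt n))-1$. By Eq. 4 and Lemma 3.3, $\|a_S\|\ge b$ with probability at least $1-e-48/d-2\rho-t$. Since $b/(2\sqrt n)=\gamma t/4$, part (i) follows.

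*Part (ii).* Taking $t=(1-e)/2$ in (i) gives $\beta^*=\Omega(\min\{1,\gamma\})$. If $\gamma\to\infty$, taking $t=\gamma^{-1/2}$ gives $\beta^*\ge1-e-o(1)$.

For each fixed $\delta$, Theorem 3.2 eventually applies, and for small $\delta$ it gives $\beta^*=O(\gamma)$. The auditor can also accept without querying with probability $\alpha-C\delta$, reject without querying with probability $\alpha'-C\delta$, and otherwise run that audit. This is forgery-proof and has $\beta\le1-e+2C\delta$. As $\delta$ is arbitrary, part (ii) follows.

*Part (iii).* By Eq. 8 and the formula for Gaussian relative entropy,
$$\iota=\frac12\,\mathbb E\Big[\frac{\|a_T\|^2-\operatorname{tr}M_T}n-\log\det\Big(I-\frac{M_T}n\Big)\Big].$$
The first term has mean zero by Eq. 5. Since $0\preceq M_T\preceq I$,
$$\frac{\mathbb E\|a_T\|^2}{2n}\ \le\ \iota\ \le\ \frac{\mathbb E\|a_T\|^2}{2(n-1)}.\tag{9}$$
Fix $\delta>0$ and take $s=(1+\delta)\rho$. Lemma 3.3 gives $p_1\le\alpha+o(1)$, while $p_0\ge1-\alpha'$. By Eq. 3 and 9,
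$$\iota\ge(1+\delta)^{-2}\gamma^2\big(\mathsf{kl}(1-\alpha',\alpha)-o(1)\big).$$
Letting $\delta\to0$ gives the lower bound. Appendix B constructs an audit that attains it. ∎

**Remark 3.6 (Retention, Dimension and Adaptivity).** The following hold in the Gaussian model.

1. *The rotating owner really keeps the deleted data.* Fix $n,m,s$ and let $d\to\infty$. By the law of large numbers, $\langle O(z-\omega),G+u\rangle/d$ tends to $\sqrt{sn/(mN)}$ for a deleted record $z$, and to $0$ for a fresh one. Anyone with the model, the population and the key $O$ can therefore trace deleted records. At $s=m/N$, the signal equals that of the usual tracing attack on the original model. The lower bounds hold for any notion of soundness that rejects this one owner.
2. *High dimension is necessary.* Since $\mathbb E\|a_T\|^2\le d$, Eq. 3 forces $d=\Omega(\rho^{-2})$ for any audit that reliably rejects the $2\rho$-rotating owner, even one that reads the whole model.
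3. *Fixed queries are suboptimal.* For them, $a_T\sim\mathcal N(0,M_T)$ given $\mathcal F_0$. Eq. 6 and the bound $\log(1+y)-y/(1+y)\le y^2/2$ then improve Eq. 7 at $S=T$ by a factor of two. Such audits have $\iota\ge(2-o(1))\iota^*$.

### 3.4 The Law for Convex Models

**Assumption 8 (Smooth Convex Learning).** The learner minimizes $\frac1n\sum_{D_r}\ell(\theta,z)+\frac{\lambda_0}2\|\theta\|^2$ over $\mathbb R^p$, with $\ell$ convex in $\theta$ and $\lambda_0>0$. Let $\theta_0$ minimize the corresponding risk under $P_0$, and let $H$ be the Hessian of that risk at $\theta_0$. We assume:

- The gradient and Hessian of $\ell$ at $\theta_0$ are bounded in $z$, and the Hessian is Lipschitz in $\theta$, uniformly in $z$.
- The influence vector $\mathcal I(z)=-H^{-1}(\nabla\ell(\theta_0,z)+\lambda_0\theta_0)$ has nonsingular covariance $\Omega$ under $P_0$.
- The gradient $\nabla_\theta f_\theta(x)$ is Lipschitz in $\theta$, uniformly in $x$. At $\theta_0$, its norm is bounded above and away from zero.

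Regularized logistic regression with bounded features, an intercept and nonsingular $\Omega$ is an example. Put $\psi=\Omega^{-1/2}\mathcal I$, and rescale each output so that $\varphi(x)=\Omega^{1/2}\nabla_\theta f_{\theta_0}(x)$ has norm one. Fix any $\kappa>\sup_{\|v\|=1}\mathbb E_0\langle v,\psi\rangle^4$.

**Theorem 3.7 (Convex Privacy Cost).** *Fix $\alpha,\alpha'>0$ with $e<1$. There are $\delta,\rho_0,c,C>0$, depending only on $(\kappa,\alpha,\alpha')$, with the following property. Fix $\rho\le\rho_0$ and a problem satisfying Assumption 8 with $d\ge C/\rho^2$. Let $\omega=\omega'/\sqrt{\delta\rho n}$, where $\omega'$ has a fixed compactly supported $C^1$ density with Fisher information at most $I$. Then, for all large $n$:*

*(i) the relearning audit is $(\rho,\alpha,\alpha')$-forgery-proof, with $\beta\le C\gamma$;*

*(ii) any sequence of $(\rho,\alpha,\alpha')$-forgery-proof audits with a bounded number of adaptive queries, and with noise levels $\sigma_t$ bounded away from zero, has $\beta\ge c\gamma$.*

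*Proof.* See Appendix C. ∎

The relearning audit belongs to the class in (ii). The constant $c$ does not depend on the query bound or the noise floor.

## 4 Discussion and Future Work

### 4.1 From a Known Endpoint to an Arbitrary Owner

The cost in Theorem 3.5 comes from forgery. In the Gaussian model, the $\eta$-honest owner with $\varepsilon=1-\eta\in(0,1]$ replaces $G$ by $(1-\varepsilon m/N)G+(\varepsilon n/N)h$. One query in the direction of $h$ sees a shift of order $\sqrt{\rho d}$, and tolerates noise of the same order. By Eq. 5 and 9, it leaks $\iota=O(1/(\rho nd))$. This tends to zero as $d\to\infty$, even for $m=1$. Against an arbitrary owner, the cost stays at order $\gamma^2$ however large $d$ is.

The threshold lies at practical sizes. The CIFAR-10 experiments of [1] have $n\approx25{,}000$ and $m=500$, giving $\gamma\approx1.3$ at $\eta=0.5$ and $\gamma\approx32$ at $\eta=0.9$. These figures only illustrate the scale, since we do not prove the law for deep networks.

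### 4.2 Mechanisms for Privacy-Preserving Audit

Tang et al. in [1] discuss three remedies. In the Gaussian model, our results distinguish between them.

**Differential privacy.** Gaussian noise on the answers achieves the optimal order, and no schedule of such noise improves it. Secret Gaussian noise on the parameters creates a further problem. If the honest owner adds $\mathcal N(0,sI/n)$, the $s$-rotating owner produces exactly the same distribution of views, while the deleted records remain traceable with its key.

**Query restriction.** Theorem 3.5 covers every choice of queries, so no restriction goes below its bounds.

**Cryptographic evaluation.** Changing the interface can help. Suppose a trusted evaluator holds the deployed parameter and releases only whether the statistic $\Theta$ of Appendix B is at most $1/2$. In the regime of Theorem 3.5, Eq. 10 shows that both errors vanish. The honest verdict is then almost constant, so $\beta\to0$ even when $m\ll\sqrt n$. This requires one quadratic test on the model and no record of the training process.

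It remains open to prove the threshold at $m\approx\sqrt n$ beyond Gaussian data, and to treat deletion requests that depend on the data.

## 5 Conclusion

**Contributions.** We showed that a behavioral audit can be sound against every owner without access to the retained set, and we determined the privacy cost of this soundness. In the Gaussian model, soundness and vanishing leakage are compatible exactly when $\varepsilon^2m\gg\sqrt n$.

**Limitations.** The certificate bounds the average discrepancy of the deployed predictor. It is not an indistinguishability guarantee for each deleted record, and it says nothing about copies the owner stores. We assume i.i.d. records, an auditor who knows the population, and an owner with little undisclosed information. The threshold and exact constants are proved for the Gaussian model, while Theorem 3.7 holds at fixed dimension and tolerance. We report no experiments.

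## References

[1] L. Tang, J. Joshi, A. Kundu. Characterizing privacy-audit alignment in behavioral audit of machine unlearning. arXiv:2606.14518, 2026.

[2] Y. Cao, J. Yang. Towards making systems forget with machine unlearning. IEEE S&P, 2015.

[3] L. Bourtoule et al. Machine unlearning. IEEE S&P, 2021.

[4] C. Guo, T. Goldstein, A. Hannun, L. van der Maaten. Certified data removal from machine learning models. ICML, 2020.

[5] A. Thudi, H. Jia, I. Shumailov, N. Papernot. On the necessity of auditable algorithmic definitions for machine unlearning. USENIX Security, 2022.

[6] B. Zhang, Z. Chen, C. Shen, J. Li. Verification of machine unlearning is fragile. ICML, 2024.

[7] S. Park, J. Kim, S. Oh, S. Hwang, H. Kim. Unlearning mimicry attack: On the limits of black-box unlearning verification. arXiv:2612.30059, 2026.

[8] S. Yang, Y.-H. Yeung. Unlearning as distribution restoration. arXiv:2607.19442, 2026.

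[9] S. Sarmasarkar, A. Koloskova, S. Koyejo. Auditing of unlearning algorithms. arXiv:2607.05898, 2026.

[10] D. Sommer, L. Song, S. Wagh, P. Mittal. Athena: Probabilistic verification of machine unlearning. PoPETs, 2022.

[11] T. Eisenhofer et al. Verifiable and provably secure machine unlearning. IEEE SaTML, 2025.

[12] A. Cohen, R. Kohen, K. Nissim, U. Stemmer. Protecting the undeleted in machine unlearning. arXiv:2602.16697, 2026.

[13] L. Savage. Elicitation of personal probabilities and expectations. JASA, 1971.

[14] Y. Cai, C. Daskalakis, C. Papadimitriou. Optimum statistical estimation with strategic data sources. COLT, 2015.

[15] R. Gill, B. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. Bernoulli, 1995.

[16] S. Sankararaman, G. Obozinski, M. Jordan, E. Halperin. Genomic privacy and limits of individual detection in a pool. Nature Genetics, 2009.

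[17] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.

[18] B. Bash, D. Goeckel, D. Towsley. Limits of reliable communication with low probability of detection on AWGN channels. IEEE JSAC, 2013.

[19] C. Butucea, A. Rohde, L. Steinberger. Interactive versus noninteractive locally differentially private estimation: Two elbows for the quadratic functional. Annals of Statistics, 2023.

[20] D. Siegmund. *Sequential Analysis: Tests and Confidence Intervals.* Springer, 1985.

## Appendix A: Proof to Lemma 3.3

Let $F(y)=\min\{y^2,1\}$. The squared discrepancy of the rotating owner is $Y=\mathbb E_xF(\langle\varphi(x),u\rangle)$, and each $\langle\varphi(x),u\rangle$ is $\mathcal N(0,s)$. Since $F(y)\ge y^2-y^4/4$, we have $\mathbb EY\ge s-\frac34s^2$.

The function $F$ is even, so its Hermite expansion has no linear term. The covariance of $F(\langle\varphi(x),u\rangle)$ and $F(\langle\varphi(x'),u\rangle)$ is therefore at most $\langle\varphi(x),\varphi(x')\rangle^2$ times their common variance, which is at most $3s^2$. Averaging over $x,x'$ gives $\operatorname{Var}Y\le3s^2/d$.

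The acceptance probability is at most $\alpha+\Pr[Y<\rho]$, and Chebyshev's inequality gives the claim. For $s=2\rho$ and $\rho\le1/6$, use $s-\frac34s^2-\rho\ge\rho/2$. ∎

## Appendix B: Proof to the Upper Bound in Theorem 3.5(iii)

**The target statistic.** Write the deployed parameter as $\omega+G'/\sqrt n$, with $G'=G+u$. Here $u$ is an arbitrary function of $D$ and the owner's coins. Define
$$b=\frac{\|u\|^2}{\rho d},\qquad\Theta=\frac{\|G'+h\|^2-dN/n}{\rho d},\qquad w=\frac{\|G'\|}{\sqrt d}.$$
The honest owner has $b=0$. The squared discrepancy is at most $\|u\|^2/d$, so it suffices to reject when $b\ge1$.

Let $X=\langle u,R\rangle/\|u\|$, or zero if $u=0$. Then
$$\Theta=b+\frac{2\sqrt b\,X}{\sqrt{\rho d}}+\frac{\|R\|^2-dN/n}{\rho d}.$$
Lemma 3.1 gives $\mathbb EX^2\le4+kd/n=o(\rho d)$. The last term is centered, with variance at most $8/(\rho^2d)=o(1)$. Also $\|G\|/\sqrt d\to1$ in probability. Hence there is a sequence $\tau_n\to0$ such that, for every owner, with probability at least $1-\tau_n$,
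$$|\Theta-b|\le\tau_n(1+b),\qquad|w-1|\le\tau_n+\sqrt{\rho b}.\tag{10}$$

**One round.** Fix $\lambda>0$. Query all $d$ coordinates with $\sigma^2=\rho^2d/\lambda$, obtaining $y=G'+\sigma\xi$. Then make one noiseless query in the direction $y+2h$. It reveals
$$\langle y+2h,G'\rangle=\|G'+h\|^2-\|h\|^2+\sigma\langle\xi,G'\rangle .$$
The auditor can therefore compute
$$Y=\frac\lambda{\rho d}\big(\langle y+2h,G'\rangle+\|h\|^2-dN/n\big).$$
Given $(G',h)$, repeated rounds yield i.i.d. variables $Y_j\sim\mathcal N(\lambda\Theta,\lambda w^2)$.

**The stopping rule.** Track $\sum_{i\le j}(Y_i-\lambda/2)$. Accept when it falls to $-A_0$ or below. Reject when it rises to $A_1$ or above, or if no decision is reached in $j_{\max}$ rounds. Let $q(\Theta,w)$ be the acceptance probability and $j^*$ the number of rounds.

We use Wald's formulas [20]. For a Brownian motion with drift $0$ or $1$, the sequential probability ratio test with respective errors $\alpha'$ and $\alpha$ has mean duration $2\,\mathsf{kl}(1-\alpha',\alpha)$ under drift $0$. When the path is sampled with step $\lambda\to0$, the errors and mean duration converge to these values. Apply this with slightly smaller errors, and truncate at a large horizon. For every $\delta>0$, we obtain fixed $\lambda,A_0,A_1>0$ and $j_{\max}$ such that
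$$q(0,1)>1-\alpha',\qquad q(1,1)<\alpha,\qquad\tfrac\lambda2\,\mathbb E_{(0,1)}j^*\le\mathsf{kl}(1-\alpha',\alpha)+\delta .$$
Both $q$ and the mean of $j^*$ are continuous for $w>0$. Raising $\Theta$ raises every partial sum, so $q$ is nonincreasing in $\Theta$.

**Errors.** Completeness for large $n$ follows from Eq. 10 and continuity. For soundness, work on the event in Eq. 10, and fix $b_0\ge2$ with $\exp(-A_0b_0/4)<\alpha/2$.

If $1\le b\le b_0$, then $\Theta\ge1-o(1)$ and $w=1+o(1)$ uniformly, so $q(\Theta,w)\le q(1,1)+o(1)$.

If $b>b_0$, then for large $n$ we have $2\Theta-1\ge b$ and $w^2\le3+2\rho b$. The exponential martingale bound for a Gaussian random walk gives
$$q(\Theta,w)\le\exp\Big(-\frac{A_0(2\Theta-1)}{w^2}\Big)\le\exp\Big(-\frac{A_0b_0}{3+2\rho b_0}\Big)<\frac\alpha2 .$$
Adding the exceptional probability $\tau_n$ leaves the soundness error below $\alpha$ for large $n$.

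**Leakage.** By Eq. 5, each round adds at most $d/\sigma^2+1=\lambda/\rho^2+1$ to $\operatorname{tr}M_t$. Eq. 9 gives
$$\iota\le\frac{(\lambda/\rho^2+1)\,\mathbb Ej^*}{2(n-1)}\le(1+o(1))\,\gamma^2\big(\mathsf{kl}(1-\alpha',\alpha)+\delta\big).$$
Letting $\delta\to0$ completes the proof. ∎

## Appendix C: Proof to Theorem 3.7

**The expansion.** On the support of the prior, $\|\omega\|=O(n^{-1/2})$. Since $\psi$ is bounded, Assumption 4 holds for large $n$ with $k=\delta\rho n$.

Let $g_n$ and $H_n$ be the gradient and Hessian of the empirical objective at $\theta_0$. Both $g_n$ and $H_n-H$ are averages of bounded independent terms with mean $O(n^{-1/2})$. Their $L^4$ norms are thus $O(n^{-1/2})$. For the minimizer $\hat\theta$, strong convexity gives $\|\hat\theta-\theta_0\|\le\|g_n\|/\lambda_0$. Expanding the optimality condition gives
$$\hat\theta-\theta_0=-H^{-1}g_n+O\big(\|H_n-H\|\,\|g_n\|+\|g_n\|^2\big).$$
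Here $-H^{-1}g_n=\Omega^{1/2}\bar\psi_r$. Expanding $f_\theta(x)$ now yields Assumption 5, with
$$\mathbb E\sup_xr(x)^2=O(1/n).\tag{11}$$
Part (i) follows from Theorem 3.2 with $\delta$ small enough.

For part (ii), we compare the audit with a Gaussian one. The leakage is only of order $n^{-1/2}$, so we first express it through statistics that have a limit.

**Bounded membership tests.** Let $c_0=\kappa^{-1/2}$. Hölder's inequality gives $\mathbb E_0|\langle v,\psi\rangle|\ge c_0$ for every unit vector $v$. Take a finite $(c_0/2)$-net $\{\vartheta_j\}$ of the unit sphere, and put
$$\chi_j(z)=\operatorname{sign}\langle\vartheta_j,\psi(z)\rangle,\qquad b_j=\mathbb E_0[\chi_j\psi],\qquad\Gamma_j=\frac1{\sqrt n}\sum_{z\in D_r}\big(\chi_j(z)-\mathbb E_\omega\chi_j\big).$$
If $\vartheta_j$ is within $c_0/2$ of $a/\|a\|$, then
$$\langle b_j,a\rangle\ge\|a\|\big(\mathbb E_0|\langle\vartheta_j,\psi\rangle|-c_0/2\big)\ge c_0\|a\|/2.\tag{12}$$
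For any index $j(V)$ computed from the view, the test $\chi_{j(V)}(z^*)$ takes values in $[-1,1]$. Its means under $P^{\mathrm{mem}}$ and $P^{\mathrm{non}}$ differ by $\mathbb E\Gamma_{j(V)}/\sqrt n$. Therefore
$$2\sqrt n\,\beta\ge\mathbb E\,\Gamma_{j(V)}.\tag{13}$$

**Gaussian coupling.** Apply the central limit theorem for bounded triangular arrays, together with convergence of second moments. Given $\omega$, the law of $(G,\Gamma)$ converges in quadratic Wasserstein distance, uniformly over the support of the prior, to a centered Gaussian vector $(G^\infty,\Gamma^\infty)$. Its covariances give
$$G^\infty\sim\mathcal N(0,I),\qquad\Gamma_j^\infty=\langle b_j,G^\infty\rangle+E_j,$$
where $E$ is centered and independent of $G^\infty$. Couple the two vectors given $\omega$ so that their $L^2$ distance tends to zero. The limit vector can be taken independent of $\omega$, $D_u$ and the auditor's coins.

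Run the same audit on the ideal answers $\langle\varphi(x_t),G^\infty\rangle+\sigma_t\xi_t$, and call its view $V^\infty$. On any query, the real and ideal means differ by at most $\|G-G^\infty\|+\sup_x|r(x)|$, which tends to zero in $L^2$ by Eq. 11. The number of queries is bounded and the noise levels are bounded below. Coupling the answers one at a time thus gives $\Pr[V\ne V^\infty]\to0$, with $V^\infty$ independent of $E$.

The same coupling applies to the $s$-rotating owner, with $G^\infty+u$ in place of $G^\infty$. Take $s=2\rho$. By Lemma 3.3, the ideal acceptance probabilities satisfy $p_0-p_1\ge1-e-48/d-o(1)$. For small $\rho_0$, large $C$ and large $n$, this gives $p_0-p_1-s\ge(1-e)/2$.

**The attack.** Let $a_t$ be the martingale of Lemma 3.4 in the ideal experiment. Doob's inequality and Eq. 4, with $b=(1-e)/(4s)$, give
$$\mathbb E\|a_T\|\ge b\,\Pr\big[\max_t\|a_t\|\ge b\big]\ge\frac{(1-e)^2}{16s}.$$
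The vector $a_T$ is a function of the view. Let $j(\cdot)$ select a net point closest to $a_T/\|a_T\|$, or any net point if $a_T=0$, and apply the same function to the real view. The net is finite, so the coupling and Eq. 12 give
$$\mathbb E\,\Gamma_{j(V)}=\mathbb E\,\Gamma^\infty_{j(V^\infty)}+o(1)=\mathbb E\langle b_{j(V^\infty)},a_T\rangle+o(1)\ge\frac{c_0(1-e)^2}{32s}-o(1).$$
By Eq. 13, $\beta\ge\big(c_0(1-e)^2/128-o(1)\big)\gamma$, which proves part (ii). ∎
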